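# A DISCREPANCY METHOD WITHOUT MULTIPLIERS FOR MULTISTAGE MINIMIZATION PROBLEMS WITH REGULAR SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a discrepancy method for multistage minimization that uses only the inexact data, their error level $\delta$ and a stabilizer. Strong consistence is replaced by a weaker, reverse doubling condition on the sensitivity of the problem. With a suitable stabilizer, every solvable polynomial problem satisfies this condition. Under it, for small $\delta$, the error at each stage is at most the sensitivity of the given problem at a constant multiple of $\delta$. For uniform data errors and constraints given through their residual, we prove a two-problem lower bound at the last stage that matches this estimate up to constants and an additive $\delta$.

*Key words and phrases:* multistage (lexicographic) minimization, regularization, discrepancy method, a posteriori choice of concessions.

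Let real functions $f_1,\dots,f_p,g_1,\dots,g_s$ be given on a set $X_0$, and consider the constraints $g_j(x)\le0$ for $j\le m$ and $g_j(x)=0$ for $j>m$. Write $g_j^+=\max\{g_j,0\}$ for $j\le m$ and $g_j^+=|g_j|$ for $j>m$, and put

$$f_0(x)=\max_j g_j^+(x),\qquad f_{0*}=0,\qquad X_{0*}=\{x\in X_0: f_0(x)=0\},\tag{1}$$

with $f_0\equiv0$ if there are no constraints. The multistage minimization problem consists in finding, one after another,

$$f_{k*}=\inf_{X_{k-1*}}f_k(x),\qquad X_{k*}=\{x\in X_{k-1*}:f_k(x)=f_{k*}\},\qquad k=1,\dots,p.\tag{2}$$

Throughout, the problem is assumed solvable, that is, $X_{p*}\ne\varnothing$.

Let $\Omega\ge0$ be a known function on $X_0$, and put $w=1+\Omega$ and $\Omega_*=\inf_{X_{p*}}\Omega$. We are given a number $\delta>0$ and functions $f_{k\delta}$ such that

$$|f_{k\delta}(x)-f_k(x)|\le\delta w(x),\qquad x\in X_0,\quad k=0,\dots,p.\tag{3}$$

If each $g_j$ is known with this accuracy, one takes $f_{0\delta}=\max_j g_{j\delta}^+$. When $X_0$ lies in a metric space with metric $\rho$, we call $\Omega$ a $\rho$-stabilizer if its sublevel sets are relatively compact.

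Problem (1), (2) is in general unstable under the perturbations (3). Its stability and approximation are studied in [2–4], and those of a related problem in [5]. The usual remedy is to relax each stage by a concession [6]. Nefedov [7] studied regularization by minimal concessions and estimated its error for convex piecewise polynomial problems. For one-stage methods see [8–10]. For two stages, [11] finds the optimal order of the regularization parameter in terms of a given exponent.

The closest result is Theorem 1 of Jaćimović and Vasiljev [1]. They assume *strong consistence*: for some $\lambda_{kj},\mu_{ki}\ge0$,

$$f_{k*}\le f_k(x)+\sum_{j=1}^s\lambda_{kj}g_j^+(x)+\sum_{i=1}^{k-1}\mu_{ki}\max\{f_i(x)-f_{i*},0\},\qquad x\in X_0,\quad k=1,\dots,p.\tag{4}$$

Their discrepancy method then has error $O(\delta)$ in function values, provided that its parameters are chosen from bounds on $\lambda_{kj}$, $\mu_{ki}$ and $\Omega_*$. Condition (4) fails already for $f_1=x^2$, $f_2=x$ on $[-1,1]$. The method below needs neither (4) nor these bounds, and it finds the appropriate order of the concessions from the data.

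For $t>0$ put $\sigma_0(t)=t$ and define successively

$$Y_k(t)=\{x\in X_0: f_i(x)\le f_{i*}+\sigma_i(t)w(x),\ i=0,\dots,k\},\qquad k=0,\dots,p,\tag{5}$$

$$\sigma_k(t)=t+\sup_{x\in Y_{k-1}(t)}\frac{f_{k*}-f_k(x)}{w(x)},\qquad k=1,\dots,p.\tag{6}$$

We call $\sigma_k$ the *sensitivity* of stage $k$. Both $\sigma_k(t)$ and $Y_k(t)$ are nondecreasing in $t$. Moreover $X_{p*}\subseteq Y_k(t)$, $t\le\sigma_k(t)\le+\infty$, and

$$|f_k(x)-f_{k*}|\le\sigma_k(t)w(x),\qquad x\in Y_p(t),\quad k=0,\dots,p.\tag{7}$$

For $K\ge2$, the problem is called *$K$-regular* if

$$2\sigma_k(t/K)\le\sigma_k(t)<+\infty,\qquad 0<t\le1/K,\quad k=1,\dots,p.\tag{8}$$

This implies $\sigma_k(t)=O(t^{1/\log_2K})$ as $t\to0$, but prescribes no particular order. For example, (8) holds for some $K$ if each $\sigma_k$ is comparable near zero to $t^{q_k}|\ln t|^{\beta_k}$, with real $q_k>0$ and $\beta_k$.

We now describe the method. We use the conventions $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. Finite values in (9) and (10) may be computed with an error of at most $\delta$. Choose a positive integer $J=J(\delta)$, put $t_j=2^j\delta$ for $j\ge0$, and let

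$$V_0(j)=\{x\in X_0:f_{0\delta}(x)\le t_jw(x)\},\qquad j=0,\dots,J.$$

Suppose that the sets $V_{k-1}(j)$ are known. For $n=1,2,\dots,J$ in turn, compute

$$v^n=\inf\{f_{k\delta}(x):x\in V_{k-1}(n),\ \Omega(x)\le n\}\tag{9}$$

and, if $v^n$ is finite,

$$e^n(j)=t_j+\sup_{x\in V_{k-1}(j)}\frac{v^n-f_{k\delta}(x)}{w(x)},\qquad j=0,\dots,J.\tag{10}$$

Stop at the first $n$ for which $v^n$ is finite and

$$2e^n(j)\le e^n(j+n)\qquad\text{for all } j \text{ with } n\le j\le J-n.\tag{11}$$

For this $n$ put $v_k=v^n$, $e_k=e^n$, and

$$V_k(j)=\{x\in V_{k-1}(j):f_{k\delta}(x)\le v_k+e_k(j)w(x)\},\qquad j=0,\dots,J.\tag{12}$$

After stage $p$, for every $j$ with $V_p(j)\neq\varnothing$ choose a point

$$x_j\in V_p(j),\qquad \Omega(x_j)\le\inf_{V_p(j)}\Omega+\delta.\tag{13}$$

The output $x(\delta)$ is the first $x_j$ with $\Omega(x_j)\le j$.

Here $v^n$ is a trial value of $f_{k*}$, and $e^n$ is the sensitivity computed from it. A trial value that is too large makes $e^n$ nearly constant over many scales, which (11) detects. Choosing a parameter by comparison across scales is the idea of Lepskii [12]. Growth conditions akin to (8) serve to make an unknown error observable in [13, 14].

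**THEOREM 1.** *Suppose that:*

1) *problem* (1), (2) *is solvable and $K$-regular, and $\Omega_*\le R$;*

2) *$X_0$ and $\Omega$ are known exactly, and the data satisfy* (3)*;*

3) *$J(\delta)\to\infty$ and $2^{J(\delta)}\delta\to0$ as $\delta\to0$.*

*Then there are an integer $a=a(p,K,R)$, a constant $C=C(p,K,R)$, and a number $\delta_0>0$ depending only on $p,K,R$ and the function $J$, with the following properties. For $\delta\le\delta_0$, the points $x(\delta)$ and $x_j$, $a\le j\le J$, are defined, and for $k=1,\dots,p$*

$$\Omega(x(\delta))\le a,\quad f_0(x(\delta))\le C\delta,\quad |f_k(x(\delta))-f_{k*}|\le\sigma_k(C\delta),\quad |v_k-f_{k*}|\le\sigma_k(C\delta).\tag{14}$$

*Also, for $a\le j\le J$ and $k=0,\dots,p$,*

$$\Omega(x_j)\le\Omega_*+\delta,\qquad |f_k(x_j)-f_{k*}|\le\sigma_k(C2^j\delta).\tag{15}$$

*Suppose further that:*

4) *$X_0$ is $\rho$-closed, $f_0,\dots,f_p$ are lower $\rho$-semicontinuous, and $\Omega$ is a $\rho$-stabilizer.*

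*Then*

$$\lim_{\delta\to0}\rho(x(\delta),X_{p*})=0.\tag{16}$$

*If, in addition,*

5) *$\Omega$ is lower $\rho$-semicontinuous,*

*then the set of $\Omega$-normal solutions $X_{p**}=\{x\in X_{p*}:\Omega(x)=\Omega_*\}$ is nonempty, and*

$$\lim_{\delta\to0}\max_{a\le j\le J}\big(|\Omega(x_j)-\Omega_*|+\rho(x_j,X_{p**})\big)=0.\tag{17}$$

*The limits are uniform over the data satisfying* (3) *and over the choices allowed in the method.*

The numbers $K$ and $R$ occur only in the estimates; the method does not use them. We point out two classes of problems that satisfy condition 1).

First, let (4) hold, and put $\lambda=\max_k(\sum_j\lambda_{kj}+\sum_i\mu_{ki})$. Then $\sigma_k(t)\le t+\lambda\max_{i<k}\sigma_i(t)$, so

$$t\le\sigma_k(t)\le(1+\lambda)^kt.$$

Thus (8) holds with $K=2(1+\lambda)^p$, and (14) gives the order $O(\delta)$ of [1] without information on the multipliers or on $\Omega_*$. Unlike those of [1], our estimates are asserted only for small $\delta$, and we make no attempt to keep the constants small.

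Second, let $X_0\subseteq\mathbb R^d$ be closed and semialgebraic, and let $f_k,g_j,\Omega$ be continuous and semialgebraic. If $X_0$ is unbounded, assume that

$$\Omega(x)\to\infty,\qquad \max\{-f_k(x),0\}=o(\Omega(x))\qquad\text{as }|x|\to\infty,\ x\in X_0.\tag{18}$$

Every such solvable problem is regular. To see this, we show by induction that $\sigma_k(t)\to0$ as $t\to0$. If this first fails at stage $k$, there are $c>0$, $\tau_l\to0$ and $y_l\in Y_{k-1}(\tau_l)$ with $f_{k*}-f_k(y_l)\ge cw(y_l)$. By (18), the sequence $(y_l)$ is bounded. A limit point $y$ satisfies $f_i(y)\le f_{i*}$ for $i<k$, so $y\in X_{k-1*}$. But $f_k(y)\le f_{k*}-c$, which is impossible.

By the Tarski–Seidenberg theorem, $\sigma_k$ is semialgebraic near zero. A positive semialgebraic function on $(0,\varepsilon)$ is asymptotic at zero to $ct^q$ with $c>0$ and $q$ rational [15]. Here $q>0$, and (8) follows. In particular, Theorem 1 applies, with $\Omega=|x|^{2r}$, to every solvable problem on $\mathbb R^d$ whose functions are polynomials of degree less than $2r$. Neither convexity nor a constraint qualification is required.

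**PROOF OF THEOREM 1.** Put $\kappa=\lceil\log_2K\rceil$ and fix $x_*\in X_{p*}$ with $\Omega(x_*)\le R+1$. A constant will mean a number depending only on $p,K,R$. By 3), we may choose $\delta_0\le1$ so that, for $\delta\le\delta_0$, we have $J\ge c$ and $t_{J+c}\le1/K$ for each of the finitely many integer constants $c$ used below. For all indices that occur, (8) then gives

$$\delta\le\sigma_k(t_j)<\infty,\qquad \sigma_k(t_{j+l})\ge2^{\lfloor l/\kappa\rfloor}\sigma_k(t_j),\qquad j,l\ge0,\quad k=0,\dots,p.\tag{19}$$

We prove by induction that the sets $V_k(j)$ are defined and that, for an integer constant $a_k\ge1$,

$$V_k(j)\subseteq Y_k(t_{j+a_k})\quad(0\le j\le J),\qquad Y_k(t_{j-a_k})\subseteq V_k(j)\quad(a_k\le j\le J).\tag{20}$$

For $k=0$ this follows from (3), with $a_0=1$. Assume (20) for $k-1$, and write $\alpha=a_{k-1}$ and $S(j)=\sigma_k(t_j)$.

Consider a trial index $n$ for which $v^n$ is finite, and put $\Delta=v^n-f_{k*}$. Since $w\ge1$, the quotients in (6) and (10) differ by at most $|\Delta|+\delta$. Allowing for the computational error, we obtain from the induction hypothesis

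$$e^n(j)\le S(j+\alpha)+|\Delta|+2\delta,\qquad 0\le j\le J,\tag{21}$$

$$e^n(j)\ge S(j-\alpha)-|\Delta|-2\delta,\qquad \alpha\le j\le J.\tag{22}$$

For any $n$, a point $x$ admissible in (9) belongs to $Y_{k-1}(t_{n+\alpha})$ and has $w(x)\le n+1$. Hence $f_{k\delta}(x)\ge f_{k*}-(n+1)(S(n+\alpha)+\delta)$. Thus $v^n$ is finite whenever an admissible point exists, and then

$$\Delta\ge-(2n+3)S(n+\alpha).\tag{23}$$

We first show that the search stops after a bounded number of trials. Let $N$ be the least integer such that

$$N\ge\max\{2\alpha,R+1\},\qquad 2^{\lfloor(N-2\alpha)/\kappa\rfloor}\ge6N+17.$$

Suppose that the trial $n=N$ is reached. The point $x_*$ is admissible in (9), so $v^N$ is finite and $\Delta\le(N+2)\delta$. Together with (23), this gives

$$|\Delta|+2\delta\le(2N+5)S(j+\alpha)\qquad\text{for }j\ge N.$$

By (19), (21) and (22), for $N\le j\le J-N$,

$$e^N(j)\le(2N+6)S(j+\alpha),$$

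$$e^N(j+N)\ge S(j+N-\alpha)-(2N+5)S(j+\alpha)\ge(4N+12)S(j+\alpha).$$

So (11) holds for $N$. The selected index therefore satisfies $n\le N$.

From now on, $n$ is the selected index and $\Delta=v_k-f_{k*}$. The point $x_*$ need not be admissible in (9) for this $n$, so we bound $\Delta$ from above by means of the test (11). Suppose that $\Delta>0$. Since $x_*\in V_{k-1}(N)$ and $t_N\ge2\delta$,

$$e_k(N)\ge t_N+\frac{\Delta}{w(x_*)}-2\delta\ge\frac{\Delta}{R+2}.$$

Let $q=\lceil\log_2(2R+4)\rceil$. Applying (11) at $j=N,N+n,\dots,N+(q-1)n$, and then (21), we get

$$2\Delta\le2^qe_k(N)\le e_k(N+qn)\le S((q+1)N+\alpha)+\Delta+2\delta.$$

Hence $\Delta\le3S((q+1)N+\alpha)$. Combining this with (23) and (19), we obtain, for either sign of $\Delta$,

$$|\Delta|+3\delta\le S(b),\qquad b=(q+1)N+\alpha+\kappa\lceil\log_2(2N+6)\rceil.\tag{24}$$

Put $a_k=\alpha+b+2\kappa$. If $x\in V_k(j)$, then $x\in Y_{k-1}(t_{j+\alpha})$, and by (12), (21) and (24),

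$$\frac{f_k(x)-f_{k*}}{w(x)}\le S(j+\alpha)+2|\Delta|+3\delta\le3S(j+b)\le S(j+a_k).$$

This proves the first inclusion in (20).

For the second, let $a_k\le j\le J$ and $x\in Y_k(t_{j-a_k})$. Then $x\in V_{k-1}(j)$ by the induction hypothesis. Moreover,

$$S(j-\alpha)\ge4S(j-a_k+b)\ge S(j-a_k)+2|\Delta|+3\delta.$$

Therefore, by (22),

$$\frac{f_{k\delta}(x)-v_k}{w(x)}\le S(j-a_k)+|\Delta|+\delta\le S(j-\alpha)-|\Delta|-2\delta\le e_k(j).$$

Thus $x\in V_k(j)$, and (20) is proved.

Set $a=a_p$. This is an explicitly computable function of $p,K,R$, and $a\ge R+1$. For $a\le j\le J$, (20) gives $X_{p*}\subseteq V_p(j)$. So $x_j$ exists and $\Omega(x_j)\le\Omega_*+\delta\le a$. In particular, $x(\delta)$ exists, its index is at most $a$, and $\Omega(x(\delta))\le a$. For each of these points, (7), (20) and (19) give

$$|f_k(x_j)-f_{k*}|\le(a+1)\sigma_k(t_{j+a})\le\sigma_k\big(t_{j+a+\kappa\lceil\log_2(a+1)\rceil}\big),\qquad k=0,\dots,p.$$

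Together with (24), this proves (14) and (15) with $C=2^{2a+\kappa\lceil\log_2(a+1)\rceil}$.

Now assume 4). Take any $\delta_l\to0$ and any corresponding data. Let $y_l$ be either $x(\delta_l)$ or one of the points $x_j$ with $a\le j\le J(\delta_l)$. By (14), (15) and 3), the values $\Omega(y_l)$ are bounded and $f_k(y_l)\to f_{k*}$ for every $k$. Every subsequence of $(y_l)$ has a further subsequence converging to some $y\in X_0$. Lower semicontinuity gives $f_k(y)\le f_{k*}$ for $k=0,\dots,p$, so $y$ belongs successively to $X_{0*},\dots,X_{p*}$. This proves (16).

If 5) holds and the $y_l$ are of the second kind, then along the convergent subsequence

$$\Omega_*\le\Omega(y)\le\liminf\Omega(y_l)\le\limsup\Omega(y_l)\le\Omega_*.$$

Thus $y\in X_{p**}$ and $\Omega(y_l)\to\Omega_*$, which proves (17). ∎

**REMARK 1.** Under 1)–4), the map that sends the data to $x(\delta)$ is a regularizing operator in the sense of [8]. Since the number of trials at each stage is bounded, it requires $O(J)$ one-stage extremal problems, and $J(\delta)$ may grow arbitrarily slowly. As in [1], these problems are to be solved globally. If $\Omega\equiv0$ and the set $X_0$ and the functions $f_{k\delta}$ are convex, they are all convex problems.

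**REMARK 2.** Known Hölder exponents can be used even when (8) fails. Replace the first term in (6) by $t^{r_k}$ and the first term in (10) by $t_j^{r_k}$, where $0<r_k\le1$. Theorem 1 remains true for the modified sensitivities, because its proof uses only that this term is nondecreasing and at least $t$ for $t\le1$. Suppose that $\Omega\equiv0$ and, for some $\gamma_k\in(0,1]$ and an unknown $\lambda$,

$$f_{k*}\le f_k(x)+\lambda\Big(\max_{0\le i<k}(f_i(x)-f_{i*})\Big)^{\gamma_k},\qquad x\in X_0,\quad k=1,\dots,p.$$

With $r_k=\gamma_1\cdots\gamma_k$, induction gives $t^{r_k}\le\sigma_k(t)\le c\,t^{r_k}$ for $t\le1$. So the modified sensitivities satisfy (8), and the error at stage $k$ is $O(\delta^{r_k})$.

If bounds $K$ and $R$ are available, the point $x_a$ both has the order of accuracy (14) and, under 4) and 5), approaches the normal solutions. The next theorem obtains both properties from the data alone.

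Let $\hat\sigma_k$ be defined by (5), (6) with $f_{k\delta}$ and $v_k$ in place of $f_k$ and $f_{k*}$, where $v_0=0$. Put $L=\lfloor\log_2\ln(1/\delta)\rfloor$, and let $\nu$ be the least positive integer such that

$$2\hat\sigma_k(2^{-l-\nu})\le\hat\sigma_k(2^{-l})<+\infty\qquad\text{for all integers } l\in[\nu,L]\text{ and }k=1,\dots,p.\tag{25}$$

Using the function $a(p,K,R)$ constructed above, set

$$\hat K=2^{\nu+3},\qquad \hat R=\lceil\Omega(x_J)\rceil+1,\qquad \hat x(\delta)=x_{a(p,\hat K,\hat R)}.$$

**THEOREM 2.** *Under conditions* 1)–5) *of Theorem* 1 *there are $C_1,\delta_1>0$, depending on the problem and on the function $J$ but not on the data, such that for $\delta\le\delta_1$ the point $\hat x(\delta)$ is defined and*

$$\Omega(\hat x(\delta))\le\Omega_*+\delta,\qquad |f_k(\hat x(\delta))-f_{k*}|\le\sigma_k(C_1\delta),\qquad k=0,\dots,p.$$

*Moreover, $\Omega(\hat x(\delta))\to\Omega_*$ and $\rho(\hat x(\delta),X_{p**})\to0$ as $\delta\to0$.*

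**PROOF.** Put $\eta=\delta+\max_k|v_k-f_{k*}|$. By (8) and (14), $\eta=O(\delta^{1/\log_2K})$. The functions $(f_k-f_{k*})/w$ and $(f_{k\delta}-v_k)/w$ differ by at most $\eta$. Also, (6) gives $\sigma_k(t+h)\ge\sigma_k(t)+h$ for $h\ge0$, and the same holds for $\hat\sigma_k$. We claim that

$$\hat\sigma_k(t)\le\sigma_k(t+2k\eta),\qquad \sigma_k(t)\le\hat\sigma_k(t+2k\eta).$$

This is clear for $k=0$. Suppose that the first inequality holds for all $i<k$. Every point admissible in the definition of $\hat\sigma_k(t)$ then satisfies

$$\frac{f_i(x)-f_{i*}}{w(x)}\le\sigma_i(t+2i\eta)+\eta\le\sigma_i(t+2k\eta),\qquad i<k.$$

So it lies in $Y_{k-1}(t+2k\eta)$, and the first inequality follows for $k$. The second is obtained by exchanging the two families of functions. Consequently, for small $\delta$,

$$\sigma_k(t/2)\le\hat\sigma_k(t)\le\sigma_k(2t)\qquad\text{for all }t\ge2^{-2L}.\tag{26}$$

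For $\kappa+2\le l\le L$, (8) and (26) give

$$2\hat\sigma_k(2^{-l-\kappa-2})\le2\sigma_k(2^{-l-\kappa-1})\le\sigma_k(2^{-l-1})\le\hat\sigma_k(2^{-l})\le\sigma_k(2^{1-l})<\infty.$$

Hence $\nu\le\kappa+2$ for small $\delta$.

Suppose that a fixed value $\nu$ is selected, for some admissible data, at arbitrarily small $\delta$. Since $L\to\infty$, (25) and (26) imply

$$\sigma_k(2^{-\nu-1})<\infty,\qquad 2\sigma_k(2^{-l-\nu-1})\le\sigma_k(2^{1-l})\quad\text{for all }l\ge\nu.$$

Given $0<t\le2^{-\nu-3}$, choose $l$ with $2^{1-l}\le t<2^{2-l}$. Then $2\sigma_k(t/2^{\nu+3})\le\sigma_k(t)<\infty$. So the problem is $2^{\nu+3}$-regular.

Only finitely many values of $\nu$ are possible, so the problem is $\hat K$-regular for all sufficiently small $\delta$. By (17), for such $\delta$ we also have $\Omega_*\le\hat R\le\Omega_*+3$. Thus $(\hat K,\hat R)$ ranges over a finite set of pairs, for each of which condition 1) holds. The points $x_j$ do not depend on the pair. Applying (15) and (17) to each pair completes the proof. ∎

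It remains to see whether $\sigma_p$ in (14) could be replaced by something essentially smaller. Following the local minimax approach [16], we compare the given problem with a single neighbouring problem. We take the constraints to be given through their residual $f_0$, which is all that the method of [1] and the present method use.

**THEOREM 3.** *Let $\Omega\equiv0$. Consider any solvable $K$-regular problem with the single constraint $f_0(x)\le0$, where $f_0\ge0$. For each $\delta\in(0,1/K]$ there is a solvable $4K^{4p+1}$-regular problem with the same $X_0,f_1,\dots,f_p$ and with a constraint function $f_0'\ge0$, such that*

$$|f_0'-f_0|\le\delta,\qquad f_{p*}-f'_{p*}\ge\tfrac12\big(\sigma_p(\delta)-\delta\big).\tag{27}$$

*If $f_0$ is lower semicontinuous, so is $f_0'$. Consequently, for any point $x$ or number $v$ that a method produces from the data $(f_0,\dots,f_p,\delta)$, the value $f_p(x)$, respectively $v$, differs from the optimal value of one of the two problems by at least $\frac14(\sigma_p(\delta)-\delta)$.*

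**PROOF.** By (6), there is $y\in Y_{p-1}(\delta)$ with $f_{p*}-f_p(y)\ge\frac12(\sigma_p(\delta)-\delta)$. If the right side is zero, take $y\in X_{p*}$. Then $y\in Y_p(\delta)$, and (7) gives

$$|f_i(y)-f_{i*}|\le\sigma_i(\delta),\qquad i=0,\dots,p.\tag{28}$$

Put $f_0'(y)=0$, and $f_0'(x)=f_0(x)+\delta$ for $x\ne y$. This preserves lower semicontinuity. The only feasible point of the new problem is $y$, so (27) holds. The data $(f_0,\dots,f_p)$ are admissible for both problems, and the last assertion follows from the triangle inequality.

We must check that the new problem is regular. Primes will denote its sets and sensitivities. For $t<\delta$ we have $Y_0'(t)=\{y\}$, and hence $\sigma_k'(t)=t$. With $A_k=2K^{2k}$, we claim that

$$\sigma_k'(t)\le2\sigma_k(A_kt),\qquad 2\sigma_k(t)\le\sigma_k'(A_kt)\qquad\text{for }\ \delta\le t\le\frac1{KA_k}.\tag{29}$$

Both inequalities are clear for $k=0$. Assume them for all indices below $k$, and let $t$ be in the stated range.

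If $x\in Y'_{k-1}(t)$, then $f_0(x)\le t$. By (28) and (8), for $1\le i<k$,

$$f_i(x)-f_{i*}\le\sigma_i'(t)+\sigma_i(\delta)\le3\sigma_i(A_{k-1}t)\le\sigma_i(A_kt).$$

So $x\in Y_{k-1}(A_kt)$. It follows that $\sigma_k'(t)\le\sigma_k(A_kt)+\sigma_k(\delta)\le2\sigma_k(A_kt)$.

Next let $\tau=K^2t$ and $x\in Y_{k-1}(\tau)$. Then $f_0'(x)\le2\tau\le A_kt$, and for $1\le i<k$,

$$f_i(x)-f_i(y)\le2\sigma_i(\tau)\le\sigma_i'(A_i\tau)\le\sigma_i'(A_kt).$$

So $x\in Y'_{k-1}(A_kt)$. It follows that $\sigma_k'(A_kt)\ge\sigma_k(\tau)-\sigma_k(\delta)\ge3\sigma_k(t)$. This proves (29).

Put $A=A_p$ and $K'=KA^2=4K^{4p+1}$. The value $\sigma_k'(1/K')$ is finite, either by (29) or because $1/K'<\delta$. Let $0<t\le(K')^{-2}$. If $t<\delta$, then $2\sigma_k'(t)=2t\le\sigma_k'(K't)$. If $t\ge\delta$, then (29) and (8) give

$$2\sigma_k'(t)\le4\sigma_k(At)\le2\sigma_k(KAt)\le\sigma_k'(K't).$$

Thus the new problem is $K'$-regular. ∎

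By Theorem 1 and (29), for small $\delta$ our method has error at most $2\sigma_p(C'\delta)$ on both problems, where $C'$ depends only on $p$ and $K$. So in this setting the upper and lower bounds agree at every regular problem, up to constant factors, a constant rescaling of $\delta$, and the additive term $\delta$. An error $\delta$ in estimating $f_{p*}$ is unavoidable in any case, since the data need not reveal a shift of $f_p$ by $\pm\delta$.

**REMARK 3.** The uniform estimate (14) cannot be obtained by any method if (8) is replaced by upper Hölder bounds on the sensitivities. Let $0<\delta<1$, $X_0=\{y,z\}$, $\Omega\equiv0$, $p=2$, and

$$f_1(y)=f_2(y)=0,\qquad f_1(z)=\sqrt\delta,\qquad f_2(z)=-\sqrt\delta,\qquad f_0(z)=0.$$

Consider the two problems with $f_0(y)=0$ and $f_0(y)=\delta$. Both satisfy $\sigma_1(t)\le2\sqrt t$ and $\sigma_2(t)\le2t$ for $t\le1$. They admit the same data, but their values $f_{2*}$ differ by $\sqrt\delta$. Hence no method has error at most $\sigma_2(C\delta)$, with common $C$ and $\delta_0$, on the class defined by these two bounds.
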